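# Selecting Minima in SGDM via Learning Rate and Batch Size Schedules: A Time-Reversal Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Decaying the learning rate $\lambda$ and increasing the batch size $b$ are commonly treated as interchangeable, because the diffusion model of training depends only on the ratio $\lambda/b$. We prove that the two operations can lead to different minima, however small the learning rate is. For stochastic gradient descent with momentum (SGDM) on a nonconvex Morse loss with isotropic Gaussian gradient noise, we determine the long-run odds between any two local minima, uniformly in the batch size. In addition to the two terms predicted by the diffusion model, the log-odds contain a term proportional to the *product* $\lambda b$. Its coefficient is explicit and nonlocal: it integrates the squared curvature of the loss along the slopes leading down to the minima. This determines the outcome of slow annealing under three standard families of schedules. A constant batch size leaves positive probability on every global minimizer. An increasing batch size with a nondecreasing learning rate selects the global minimizers of least basin sharpness. An explicit limit law interpolates between these outcomes when $\lambda b$ has a finite limit.

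## 1 Introduction

Mini-batch SGDM (Polyak, 1964) is controlled by two schedules, one for the learning rate $\lambda_t$ and one for the batch size $b_t$. Kondo and Iiduka (2026) bounded its expected gradient norm under three families of schedules:

1. a constant batch size with a decaying learning rate;
2. an increasing batch size with a decaying learning rate;
3. an increasing batch size with an increasing learning rate.

Their experiments also showed better test accuracy under batch-size growth. They interpreted this as annealing: the noise scale $\lambda_t/b_t$ tends to zero, and the iterates settle in a flat minimum. However, the noise scale can tend to zero in all three families, and a gradient bound does not identify the minimum reached. This raises the question of whether the families select different minima at all.

The prevailing theory says that only the noise scale matters (Smith et al., 2018; Xie et al., 2021). For isotropic noise of variance $\sigma^2$, the diffusion model gives a minimum $a$ the weight

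$$
\det\nabla^2f(a)^{-1/2}\exp\left(-\frac{2b}{\lambda\sigma^2}f(a)\right) \tag{1}
$$

(Hwang, 1980; Jastrzębski et al., 2017). Gelfand and Mitter (1991) proved convergence to the zero-temperature limit of this law for a discrete algorithm whose steps are much smaller than its temperature. Ozgul et al. (2026) analyzed learning-rate decay by comparison with the Langevin diffusion, and Yang et al. (2026) attributed the selection of flat valleys to anisotropic noise during a transient phase.

Less is known about the discrete algorithm itself. Kifer (1990) described fixed-step, small-noise limits through an implicit variational problem, and Reimann and Talkner (1991) studied weak-noise invariant densities of one-dimensional maps by formal methods. Azizian et al. (2024) found the leading exponential order of the long-run distribution of SGD under general noise. For the noise in (1), that order does not separate minima of equal loss. Neither does implicit gradient regularization (Barrett and Dherin, 2021), since its penalty vanishes at every critical point.

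This paper makes three contributions.

- We determine the long-run odds of SGDM for every batch size and every momentum coefficient (Theorem 1). Formula (1) lacks a factor $\exp(-\lambda bR(a)/(3\sigma^2))$, where $R$ is a new measure of sharpness.
- We obtain the outcome of slow annealing for each of the three families (Corollaries 1–3). Schedules with identical noise scales can have different limits.
- We show that the minimizer selected by batch-size growth cannot be predicted from the loss values and Hessians at the critical points (Proposition 1).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb B(a,r)$ for an open ball. A *flow line* is a nonconstant solution of $\dot x=-\nabla f(x)$, taken up to a time shift.

### 2.1 Loss Function and Gradient Noise

Call a critical point $s$ a *pass* if it lies in the closures of two different connected components of $\{f<f(s)\}$. By the Morse lemma and the stable manifold theorem, a nondegenerate pass has index one. Exactly two flow lines leave it, one into each of these components.

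**Assumption 1.**

(A1) The loss $f$ is $C^3$ with bounded second and third derivatives. Its critical points are nondegenerate, and $\langle\nabla f(\theta),\theta\rangle\ge c\|\theta\|^2-C$ for some $c,C>0$.

(A2) Each pass is the only critical point at its level, and both flow lines leaving it converge to local minima. We call these minima its *ends*.

(A3) The mini-batch gradient $\nabla f_{B_t}(\theta)$ averages $b_t$ independent samples $\nabla f(\theta)+\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,I)$.

Condition (A2) excludes only nongeneric coincidences. It allows minima to share a loss value, as interpolating solutions do. Condition (A3) is the noise model behind (1).

Let $\mathcal M$ be the finite set of local minima and $\mathcal M^\star$ the set of global ones. Fix $r>0$ such that the balls $\mathbb B(a,2r)$, $a\in\mathcal M$, are disjoint and $f$ is strongly convex on each.

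### 2.2 Mini-batch SHB and NSHB Optimizers

Fix $\beta\in[0,1)$ and a deterministic initial state. The normalized stochastic heavy ball method (NSHB) is

$$
m_t=\beta m_{t-1}+(1-\beta)\nabla f_{B_t}(\theta_t),\qquad \theta_{t+1}=\theta_t-\lambda_tm_t .
$$

The unnormalized method (SHB) with learning rate $\alpha_t$ is NSHB with $\lambda_t=\alpha_t/(1-\beta)$, so our results cover both. The *temperature* of a pair $(\lambda,b)$ is

$$
\tau:=\frac{\lambda\sigma^2}{2b}.
$$

## 3 Selection Analysis of Mini-batch SGDM

### 3.1 A New Measure of Sharpness

Let $x(t)$ be the flow line from a pass $s$ to one of its ends $a$. Define

$$
B(s,a):=\int_{-\infty}^{\infty}\bigl\|\nabla^2f(x(t))\,\nabla f(x(t))\bigr\|^2dt .
$$

If $n$ is the unit tangent of the line, this equals $\int\|\nabla^2f\,n\|^2\,df$ over the levels from $f(a)$ to $f(s)$. Dilating the slope by a factor $w$ divides $B$ by $w^4$.

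As the level rises, components of the sublevel set are born at local minima and merge in pairs at passes. Eventually one component contains all the minima. Joining the two ends of each pass therefore produces a spanning tree on $\mathcal M$. Hence there is a function $R:\mathcal M\to\mathbb R$, unique up to an additive constant, such that

$$
R(a)-R(a')=B(s,a)-B(s,a')\qquad\text{for every pass }s\text{ with ends }a,a'.
$$

We call $R$ the *basin sharpness*. In one dimension,

$$
R(a)-R(a')=\int_a^{a'}f'(x)f''(x)^2\,dx. \tag{2}
$$

### 3.2 General Selection Law

**Theorem 1 (Long-run odds of SGDM).** *Suppose Assumption 1 holds. For all sufficiently small $\lambda$ and all $b\in\mathbb N$, NSHB with constant $(\lambda,b)$ has a unique stationary distribution. Let $p_{\lambda,b}(a)$ be the stationary probability that $\theta\in\mathbb B(a,r)$. Then, for all $a,a'\in\mathcal M$,*

$$
\begin{aligned}
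\log\frac{p_{\lambda,b}(a)}{p_{\lambda,b}(a')}
={}&-\frac{2b}{\lambda\sigma^2}\bigl(f(a)-f(a')\bigr)-\frac12\log\frac{\det\nabla^2f(a)}{\det\nabla^2f(a')}\\
&-\frac{\lambda b}{3\sigma^2}\bigl(R(a)-R(a')\bigr)+o(1)\,(1+\lambda b),
\end{aligned} \tag{3}
$$

*where $o(1)\to0$ as $\lambda\to0$, uniformly in $b$. Moreover, $\sum_{a\in\mathcal M^\star}p_{\lambda,b}(a)\ge1-e^{-c/\tau}$ for a constant $c>0$.*

**Remark 1.** The theorem says that SGDM ranks minima by the effective loss $f+\lambda^2R/6$. Because the error is uniform in $b$, one may fix a small $\lambda$ and let $b\to\infty$.

**Proof sketch** (the full proof is in Appendices A.1–A.6). The probabilities of a trajectory and of its time reversal satisfy an exact identity. It differs from detailed balance by a factor $e^{W/\tau}$, where $W$ is the error of the trapezoid rule for $\int\nabla f\cdot dx$ along the trajectory. Along a descent from $s$ to $a$, we have $W\approx\lambda^2B(s,a)/6$.

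We cut each transition between two minima near the pass and reverse its uphill half. The two opposite transition rates then become integrals against the same measure, whose mass cancels in their ratio. Balancing the stationary fluxes along the tree gives (3).

**Condition on the schedules.** We consider phase-wise schedules. Phase $m$ consists of $T_m$ steps with learning rate $\lambda_m$, batch size $b_m$ and temperature $\tau_m$. We require

$$
\lambda_m\le\lambda_{\max},\qquad \sup_m\frac{\lambda_{m+1}}{\lambda_m}<\infty,\qquad \tau_m\to0,\qquad \lambda_mT_m\ge e^{C_0/\tau_m}. \tag{4}
$$

The positive constants $\lambda_{\max}$ and $C_0$ depend only on $f,\sigma,\beta,r$. The last requirement is the usual logarithmic cooling condition of simulated annealing.

Let $p_m(a)$ be the probability that the last iterate of phase $m$ lies in $\mathbb B(a,r)$. For $\ell\ge0$, define a probability distribution on $\mathcal M^\star$ by

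$$
\mu_\ell(a)\propto\det\nabla^2f(a)^{-1/2}\exp\left(-\frac{\ell R(a)}{3\sigma^2}\right).
$$

Let $\mathcal M^{\star\star}$ be the set of minimizers of $R$ over $\mathcal M^\star$. The next three corollaries assume Assumption 1 and (4), and are proved in Appendix A.7.

### 3.3 Constant Batch-size and Decaying Learning-rate Scheduler

**Corollary 1.** *If $b_m$ is constant, then $p_m(a)\to\mu_0(a)>0$ for every $a\in\mathcal M^\star$.*

In this family, the diffusion model gives the correct limit.

### 3.4 Increasing Batch-size and Decaying Learning-rate Scheduler

**Corollary 2.** *Suppose $\lambda_m\to0$ and $\lambda_mb_m\to\ell\in[0,\infty]$. If $\ell<\infty$, then $p_m(a)\to\mu_\ell(a)$ for every $a\in\mathcal M^\star$. If $\ell=\infty$, then $\sum_{a\in\mathcal M^{\star\star}}p_m(a)\to1$.*

For exponential schedules $b_m=\delta^mb_0$ and $\lambda_m=\gamma^m\lambda_0$ with $\gamma<1<\delta$, the transition occurs exactly at $\gamma\delta=1$.

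### 3.5 Increasing Batch-size and Increasing Learning-rate Scheduler

**Corollary 3.** *If $\lambda_m$ is nondecreasing, then there are $c,C>0$ such that*

$$
1-\sum_{a\in\mathcal M^{\star\star}}p_m(a)\le Ce^{-c\lambda_mb_m}\to0 .
$$

Compare the schedules $(\delta^{-m}\lambda_0,b_0)$ and $(\lambda_0,\delta^mb_0)$, run with the same number of samples per phase. They have the same noise scale in every phase. The first keeps positive probability on every global minimizer, while the second eliminates all those outside $\mathcal M^{\star\star}$.

## 4 Discussion

### 4.1 Continuous-time Approximations

At a fixed temperature, the new term in (3) equals $-\lambda^2(R(a)-R(a'))/(6\tau)$. When $R(a)\ne R(a')$, the odds predicted by (1) are therefore asymptotically correct if and only if $\lambda=o(\sqrt\tau)$. Scaling $\lambda$ linearly with $b$ changes the long-run distribution well before $\lambda$ approaches a stability threshold.

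The modified loss of backward error analysis does not give the correction. For $d=1$ and $\beta=0$, gradient descent follows, to second order, the gradient flow of a function $\tilde f$ with

$$
\tilde f'=f'+\tfrac\lambda2f'f''+\lambda^2\bigl(\tfrac13f'f''^2+\tfrac1{12}f'^2f'''\bigr).
$$

Integration by parts and (2) show that $\tilde f=f-\lambda^2R/6$ on $\mathcal M$, up to a constant. This is the opposite sign to the one in Remark 1.

### 4.2 Selection of Flat Minima via Increasing Batch Size

Corollary 3 confirms that batch-size growth favors wide basins with little curvature. This differs from favoring a small Hessian at the minimum.

**Proposition 1.** *Let $f$ satisfy (A1) and (A2), and let $a\in\mathcal M^\star$. There are losses satisfying (A1) and (A2) that are arbitrarily $C^1$-close to $f$, have the same critical points, agree with $f$ near them, and have $\mathcal M^{\star\star}=\{a\}$.*

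The proof is in Appendix A.8. Such a change leaves the limit in Corollary 1 untouched, yet it can make batch-size growth select the global minimizer with the largest Hessian.

### 4.3 Limitations

We assume isotropic Gaussian noise and isolated critical points. For other noise laws, the leading term of (3) already changes (Azizian et al., 2024), and we make no claim about the correction. Manifolds of minimizers and phases too short to reach equilibrium are not covered. The constants in (4) are not explicit.

## 5 Conclusion

We determined the long-run odds of discrete SGDM between local minima, uniformly in the batch size. The ratio $\lambda/b$ controls the preference for low loss, and the product $\lambda b$ controls a separate preference for low basin sharpness. Batch-size growth and learning-rate decay move the ratio in the same direction and the product in opposite directions, so they can select different minima.

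## References

- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.
- D. Barrett, B. Dherin. Implicit gradient regularization. *ICLR*, 2021.
- G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 1999.
- S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.*, 1991.
- M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- G. Hummer. From transition paths to transition states and rate coefficients. *J. Chem. Phys.*, 2004.
- C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.*, 1980.
- S. Jastrzębski et al. Three factors influencing minima in SGD. arXiv:1711.04623, 2017.
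- Y. Kifer. A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.*, 1990.
- Y. Kondo, H. Iiduka. Accelerating SGDM via learning rate and batch size schedules: A Lyapunov-based analysis. *TMLR*, 2026. arXiv:2508.03105.
- G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- P. Reimann, P. Talkner. Invariant densities for noisy maps. *Phys. Rev. A*, 1991.
- D. Sivak, J. Chodera, G. Crooks. Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. *Phys. Rev. X*, 2013.
- S. Smith, P.-J. Kindermans, C. Ying, Q. Le. Don't decay the learning rate, increase the batch size. *ICLR*, 2018.
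- Z. Xie, I. Sato, M. Sugiyama. A diffusion theory for deep learning dynamics. *ICLR*, 2021.
- N. Yang, Y. Zhang, Q. Ouyang, C. Tang, Y. Tu. Noise-driven exploration and transient freezing select flat minima in stochastic gradient descent. arXiv:2601.10962, 2026.

## A Proofs

Normalize $\min f=1$, and put $g=\nabla f$ and $L=\sup\|\nabla^2f\|$. By (A1), $f(x)\asymp1+\|x\|^2$ and $\|g\|^2\le2Lf$. Also, every $x$ lies within $C\|g(x)\|$ of a critical point.

The positive constants $c,C$ may change from line to line but do not depend on $\lambda$, $b$ or the state. We take $\lambda$ sufficiently small, and $o(1)$ is uniform in $b$. Put

$$
\kappa:=\frac{\lambda^2}{6\tau}=\frac{\lambda b}{3\sigma^2}.
$$

Since $b\ge1$, we have $\tau\le C\lambda$ and $\tau(1+\kappa)\to0$.

Write $x_k=\theta_k$, $v_k=-\lambda m_{k-1}$ and $y_k=x_k+\frac\beta{1-\beta}v_k$. With independent $\zeta_k\sim N(0,2\lambda\tau I)$, NSHB reads

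$$
v_{k+1}=\beta v_k+(1-\beta)(\zeta_k-\lambda g(x_k)),\qquad x_{k+1}=x_k+v_{k+1},\qquad y_{k+1}=y_k-\lambda g(x_k)+\zeta_k. \tag{5}
$$

Set $x_{-1}=x_0-v_0$. Then $Z_k=(x_{k-1},x_k)$ is a Markov chain, whose kernel we denote by $P$. For a state $z=(x_-,x)$ and a point $w$, write

$$
v=x-x_-,\qquad \bar z=(x,x_-),\qquad |z|_w^2=\|x_--w\|^2+\|x-w\|^2+\|v\|^2/\lambda .
$$

### A.1 Time Reversal

Define

$$
\begin{aligned}
H(z)&=\frac{f(x_-)+f(x)}2-\frac14\langle g(x)-g(x_-),v\rangle+\frac{1+\beta}{4(1-\beta)\lambda}\|v\|^2,\\
e(z)&=\frac12\langle g(x_-)+g(x),v\rangle-f(x)+f(x_-),
\end{aligned}
$$

and $\pi=e^{-H/\tau}$. Note that $\pi(\bar z)=\pi(z)$.

For a path $\mathbf z=(z_0,\dots,z_n)$, let $\mathsf p(\mathbf z)$ be $\pi(z_0)$ times the product of its transition densities. This is a density in $(x_{-1},\dots,x_n)$. Put $\bar{\mathbf z}=(\bar z_n,\dots,\bar z_0)$ and

$$
W(\mathbf z)=\frac12\sum_{k<n}\bigl(e(z_k)+e(z_{k+1})\bigr).
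$$

The next identity is a fluctuation relation in the sense of Crooks (1999). The quantity $W$ plays the role of the shadow work of Sivak et al. (2013).

**Lemma 1.** $\mathsf p(\bar{\mathbf z})=e^{W(\mathbf z)/\tau}\mathsf p(\mathbf z)$.

*Proof.* It suffices to treat one step, from $z=(x_-,x)$ to $z_+=(x,x_+)$. Let $v_+=x_+-x$. The forward and reversed steps have the Gaussian residuals

$$
v_+-\beta v+(1-\beta)\lambda g(x)\qquad\text{and}\qquad -v+\beta v_++(1-\beta)\lambda g(x),
$$

with common covariance $2(1-\beta)^2\lambda\tau I$. Subtracting their squared norms shows that $\tau$ times the logarithm of the reversed-to-forward density ratio is

$$
\frac{1+\beta}{4(1-\beta)\lambda}\bigl(\|v_+\|^2-\|v\|^2\bigr)+\frac12\langle g(x),v+v_+\rangle .
$$

By the definitions, this equals $H(z_+)-H(z)+\frac12(e(z)+e(z_+))$. ∎

Let $\omega(u)=u^3/(1+u)$. On $[0,\infty)$ it is increasing and convex, and $\omega(2u)\le8\omega(u)$. The error formula for the trapezoid rule gives

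$$
|e(z)|\le C\omega(\|v\|),\qquad e(z)=\tfrac1{12}\nabla^3f(x)[v,v,v]+o(\|v\|^3), \tag{6}
$$

where the expansion holds as $v\to0$, locally uniformly in $x$. For every $w$ on the segment $[x_-,x]$, Taylor's formula and Young's inequality give

$$
H(z)\ge f(w)-C\lambda\|g(w)\|^2+c\|v\|^2/\lambda. \tag{7}
$$

In particular, for $a\in\mathcal M$, we have $|z|_a^2\le CH(z)$ everywhere, and $H(z)\ge f(a)+c|z|_a^2$ when $\|x-a\|\le r$.

### A.2 Drift and Mixing

We first construct a function $\Psi\ge1/2$ with bounded second and third derivatives that equals $f$ near $\mathcal M$ and near infinity. It satisfies

$$
\langle\nabla\Psi,g\rangle\ge\tfrac12\|g\|^2,\qquad \|\nabla\Psi\|\le C\|g\|,
$$

and $\operatorname{tr}\nabla^2\Psi(s)\le-2d-2$ at every critical point $s\notin\mathcal M$.

For each such $s$, take a unit eigenvector $u$ of $\nabla^2f(s)$ with a negative eigenvalue, and subtract $K\chi(\|x-s\|)\langle u,x-s\rangle^2$ from $f$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near zero and to $0$ beyond $\epsilon$, with $|t\chi'(t)|\le\epsilon$. A large $K$ gives the trace condition. Near $s$ we have $\langle\nabla\Psi,g\rangle\ge\|g\|^2-CK\epsilon\|x-s\|^2$, so a small $\epsilon$ gives the other properties.

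With $y=x+\frac\beta{1-\beta}v$, put

$$
V(z)=\Psi(y)+\|v\|^2,\qquad D(z)=\lambda\|g(x)\|^2+\|v\|^2+\lambda\tau .
$$

Then $V\asymp1+\|x\|^2+\|v\|^2$. Define the *cores* $A_a=\{|z|_a^2\le K_0\tau\}$ for $a\in\mathcal M$, and let $A$ be their union.

**Lemma 2.** *There are $K_0,\vartheta_0>0$ such that, for all $z$ and $0\le\vartheta\le\vartheta_0$,*

$$
\mathbb E_z\,e^{\vartheta(V(Z_1)-V(z))/\tau}\le\exp\bigl(-c\vartheta D(z)/\tau+C\vartheta\lambda\mathbf 1_A(z)\bigr).
$$

*Proof.* Write $g=g(x)$. Without noise, the step leads to $\hat y=y-\lambda g$ and $\hat v=\beta v-(1-\beta)\lambda g$. It changes $V$ by at most

$$
-\tfrac\lambda2\|g\|^2+C\lambda\|g\|\|v\|+C\lambda^2\|g\|^2-(1-\beta)\|v\|^2\le-c(\lambda\|g\|^2+\|v\|^2).
$$

The noise adds a term $X$ with $\mathbb EX\le\lambda\tau(\operatorname{tr}\nabla^2\Psi(\hat y)+2d+1)$.

If $\lambda\|g\|^2+\|v\|^2$ exceeds a large multiple of $\lambda\tau$, the mean change of $V$ is thus at most $-cD$. Otherwise $|z|_s^2\le C\tau$ for some critical point $s$. If $s\notin\mathcal M$, then $\mathbb EX\le-\lambda\tau/2$, and the mean change is again at most $-cD$. If $s\in\mathcal M$, then $z\in A$ for large $K_0$, and the mean change is at most $-cD+C\lambda\tau$.

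Finally, $X=\langle w,\zeta_0\rangle+O(\|\zeta_0\|^2)$ for a deterministic vector $w$ with $\lambda\|w\|^2\le CD$. The remainder, divided by $\tau$, has subexponential norm $O(\lambda)$. By Cauchy–Schwarz, $\mathbb Ee^{\vartheta(X-\mathbb EX)/\tau}\le e^{C\vartheta^2D/\tau}$ for $\vartheta\le1$. It remains to take $\vartheta_0$ small. ∎

The bound on the mean change also gives

$$
PV\le(1-c\lambda)V+C\lambda. \tag{8}
$$

**Lemma 3.** *Let $n_0=\lceil1/\lambda\rceil$. For $2\le n\le n_0$,*

$$
\mathrm{KL}\bigl(P^n(z,\cdot)\,\|\,P^n(z',\cdot)\bigr)\le\frac{C\|z-z'\|^2}{n\lambda\tau}. \tag{9}
$$

*The chain has a unique stationary law $\rho$, with a positive continuous density. For every initial law $\mu$ and every $n$,*

$$
\|\mu P^n-\rho\|_{\rm TV}\le C(1+\mu V)\exp\bigl(-\lambda ne^{-C_1/\tau}\bigr), \tag{10}
$$

*where $C_1>0$ is a constant.*

*Proof.* Let $\Delta_k$ solve $\Delta_{k+1}=(1+\beta)\Delta_k-\beta\Delta_{k-1}$ with $(\Delta_{-1},\Delta_0)=z'-z$. Then $\|\Delta_k\|\le C\|z-z'\|$. Shift the $k$-th position of the path from $z$ by $\min\{1,(1-\frac k{n-1})_+\}\Delta_k$.

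The shifted path starts at $z'$ and has the same final state as the original. Its conditional means differ from those prescribed by (5) by at most $C\|z-z'\|/n$. The chain rule for relative entropy and the data-processing inequality give (9).

For (10), we use the argument of Hairer and Mattingly (2011). By (8), $P^{n_0}V\le\varrho V+C_2$ for a constant $\varrho<1$. Put $S=V(z)+V(z')$. If $S\le8C_2/(1-\varrho)$, then (9) and the inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ let us couple the two chains after $n_0$ steps with probability at least $\alpha=e^{-C/\tau}$.

Consider the distance $\mathbf 1_{z\ne z'}(1+\alpha S/(4C_2))$. Whether or not $S$ satisfies the preceding bound, the expected distance after $n_0$ steps is at most

$$
1-\frac\alpha2+\frac{1+\varrho}2\cdot\frac{\alpha S}{4C_2}.
$$

The distance therefore contracts by the factor $1-\alpha/2$. This gives existence, uniqueness and (10), since $\rho V\le C$ by (8). The statement about the density follows from $\rho=\rho P^2$. ∎

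### A.3 Exponential Moments

Fix $t_0\ge0$, on which constants may depend. Define

$$
\nu=\min\{k\ge t_0/\lambda:Z_k\in A\},\qquad \mathcal D=\sum_{k<\nu}D(Z_k),\qquad \mathcal N=\sum_{k<\nu}\omega(\|\zeta_k\|).
$$

We write $W$ for $W(Z_0,\dots,Z_\nu)$ and "$\to a$" for the event $Z_\nu\in A_a$.

**Lemma 4.** *For all $z$, $0\le\vartheta\le\vartheta_0$, $0\le q\le\lambda^{-1/2}$ and $a\in\mathcal M$:*

(a) $\mathbb E_ze^{c\lambda\nu}\le\tau^{-C}e^{V(z)}$;

(b) $\mathbb E_z\exp\bigl(\frac\vartheta\tau[V(Z_\nu)-V(z)+c\mathcal D]\bigr)\le e^{C\vartheta}$;

(c) $\mathbb E_ze^{q\mathcal N/\tau}\le(\tau^{-1}e^{V(z)})^{C\sqrt\tau}$;

(d) $\mathbb E_z[e^{2|W|/\tau};\to a]\le(1+o(1))e^{C\lambda|z|_a^2/\tau}$, *and hence* $\mathbb E_ze^{2|W|/\tau}\le Ce^{C\lambda H(z)/\tau}$.

*Proof.* (a) Let

$$
U(u)=\sum_s\operatorname{arsinh}\frac{u-\Psi(s)}{K\tau},
$$

with the sum over all critical points. For large $K$ we have $U''+U'^2\le\vartheta_0U'/\tau$. Thus $e^{U(u)}$ is an increasing concave function of $e^{\vartheta_0u/\tau}$. For $z\notin A$, Lemma 2 and Jensen's inequality give

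$$
\mathbb E_ze^{U(V(Z_1))}\le e^{U(V(z)-cD(z))}.
$$

Put $E=\|g(x)\|^2+\|v\|^2+\tau$. Then $D\ge\lambda E$, and $|V(z)-\Psi(s)|\le CE$ for the critical point $s$ nearest to $x$. Hence $U'\ge c/E$ on $[V-c\lambda E,V]$, so $U(V-cD)\le U(V)-c\lambda$.

For $t_0=0$, optional stopping now yields $\mathbb E_ze^{c\lambda\nu}\le e^{U(V(z))-U(0)}\le\tau^{-C}e^{V(z)}$. For $t_0>0$, apply this bound from time $n=\lceil t_0/\lambda\rceil$. Lemma 2 with $\vartheta=\tau$ gives the required estimate $\mathbb E_ze^{V(Z_n)}\le Ce^{V(z)}$.

(b) Apply optional stopping to Lemma 2. There are at most $\lceil t_0/\lambda\rceil$ visits to $A$ before time $\nu$.

(c) Write $\zeta_k=\sqrt{2\lambda\tau}\,\xi$ and $Y=2q\omega(\|\zeta_k\|)/\tau$. Then $Y\le\|\xi\|^2/4$ and $Y\le C\lambda\sqrt\tau\|\xi\|^3$. Therefore $\mathbb Ee^Y\le1+\mathbb E[Ye^Y]\le e^{C\lambda\sqrt\tau}$. It follows that $\exp(2q\mathcal N/\tau-C\sqrt\tau\lambda\nu)$ has mean at most one. Now use Cauchy–Schwarz, Jensen's inequality and (a).

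(d) Split $v_k=u_k+n_k$, where $u_0=0$, $n_0=v_0$, and

$$
u_{k+1}=\beta u_k-(1-\beta)\lambda g(x_k),\qquad n_{k+1}=\beta n_k+(1-\beta)\zeta_k .
$$

By convexity,

$$
\sum_{k\le\nu}\|u_k\|^2\le\lambda\mathcal D,\qquad \sum_{k\le\nu}\omega(\|n_k\|)\le\mathcal N+C\|v_0\|^2. \tag{11}
$$

Thus (6) gives $|W|\le C(\lambda\mathcal D+\mathcal N+\|v_0\|^2)$. On the event $\to a$ we have $V(Z_\nu)\ge f(a)$. Also, $V(z)\le f(a)+C|z|_a^2$ and $\|v_0\|^2\le\lambda|z|_a^2$. The claim follows from Cauchy–Schwarz, part (b) with $\vartheta=C\lambda$, and part (c) with $q=C$, using $\sqrt\tau\le C\lambda/\tau$. ∎

### A.4 Descent from a Pass

For $0<\eta<1$, let $\mathcal G_\eta$ be the event that $\|\sum_{k\le j<l}\zeta_j\|\le\eta$ whenever $k<l\le\nu$ and $\lambda(l-k)\le1$. Use Lemma 4(a) to discard the event $\lambda\nu>\tau^{-2}$, and then take a union bound over the $\tau^{-C}$ remaining Gaussian sums. For $z$ in a bounded set, this gives

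$$
\mathbb P_z(\mathcal G_\eta^c)\le e^{-c_\eta/\tau}. \tag{12}
$$

**Lemma 5.** (a) *Suppose the gradient flow from $w$ converges to $a\in\mathcal M$. For small $\eta$ and $\lambda$, every path in $\mathcal G_\eta$ with $|Z_0|_w\le\eta$ ends in $A_a$. If $w=a$, its positions stay in $\mathbb B(a,r)$.*

(b) *Let $s$ be a pass, $t_0=0$ and $\varepsilon>0$. For small $\eta$ and $\lambda$, every path in $\mathcal G_\eta$ with $|Z_0|_s\le\eta$ ends in $A_a$ for an end $a$ of $s$, and*

$$
\Bigl|W-\frac{\lambda^2}6B(s,a)\Bigr|\le\varepsilon\lambda^2(1+\mathcal D)+C_\varepsilon(\mathcal N+\|v_0\|^2). \tag{13}
$$

*Proof.* Continue the path with zero noise after $\nu$, and measure time by $\lambda k$. As long as the positions are bounded, $\|v_k\|\le C\lambda+\eta$. By (5) and Gronwall's inequality, the path tracks the gradient flow on every window of fixed duration, with an error that vanishes as $\eta,\lambda\to0$.

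Near a minimum $a$, the flow contracts the distance to $a$ by a fixed factor per unit time. So for fixed small $r_1$ and sufficiently small $\eta,\lambda$, a path that enters $\mathbb B(a,r_1/2)$ never leaves $\mathbb B(a,r_1)$. This proves (a).

For (b), we fix a small $r_1$ depending on $\varepsilon$. It suffices to verify the claim along a subsequence of any sequence of paths with $\eta,\lambda\to0$.

Let $k_1$ be the first exit time from $\mathbb B(s,r_1)$. Then $\lambda k_1\to\infty$. Shift time by $k_1$ and pass to a subsequence. The paths converge locally uniformly to a flow line whose past lies in the closure of this ball. This must be one of the two lines leaving $s$; call its end $a$.

After a time $t_1$ depending only on $r_1$, the line lies in $\mathbb B(a,r_1/4)$. Let $k_2=k_1+\lceil t_1/\lambda\rceil$. Eventually $k_2<\nu$, and the path stays in $\mathbb B(a,r_1)$ from step $k_2$ onward. In particular, it ends in $A_a$.

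For $k_1\le k\le k_2$, we have $u_k=-\lambda(g(x_k)+o(1))$ uniformly. By (6) and Young's inequality,

$$
\Bigl|e(Z_k)+\frac{\lambda^3}{12}\nabla^3f[g,g,g](x_k)\Bigr|\le\frac{\varepsilon\lambda^3}{4t_1}+C_\varepsilon\,\omega(\|n_k\|).
$$

For all other $k$, we have $\|u_k\|\le Cr_1\lambda$. By (6) and (11), these indices contribute at most $Cr_1\lambda^2\mathcal D+C(\mathcal N+\|v_0\|^2)$ to $|W|$.

The Riemann sum of $\nabla^3f[g,g,g]$ over $[k_1,k_2]$ converges to the integral over the corresponding part of the flow line. The omitted tails of that integral vanish as $r_1\to0$. Along the line,

$$
\frac d{dt}\langle g,\nabla^2f\,g\rangle=-\nabla^3f[g,g,g]-2\|\nabla^2f\,g\|^2 .
$$

Hence $\int_{\mathbb R}\nabla^3f[g,g,g]\,dt=-2B(s,a)$. For $r_1$ small enough, these estimates and (11) give (13). ∎

### A.5 Ratio of Transition Rates

For $a,a'\in\mathcal M$, define

$$
\Pi(a,a')=\int_{A_a}\pi(z)\,\mathbb P_z(\text{the first visit to }A\text{ at a time}\ge1\text{ is in }A_{a'})\,dz .
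$$

**Lemma 6.** *Let $s$ be a pass with ends $a_-,a_+$, and let $\Omega$ be the component of $\{f<f(s)\}$ containing $a_-$. Then*

$$
\log\frac{\Pi(a_-,a_+)}{\Pi(a_+,a_-)}=\kappa\bigl(B(s,a_-)-B(s,a_+)\bigr)+o(1+\kappa). \tag{14}
$$

*Every other ordered pair $(a,a')$ with exactly one member in $\Omega$ satisfies $\Pi(a,a')\le e^{-c/\tau}\Pi(a_-,a_+)$.*

*Proof.* Take $t_0=0$.

*Step 1: a dividing surface.* Let $\Omega'=\{f<f(s)\}\setminus\Omega$. Let $O$ consist of the points strictly closer to $\Omega$ than to $\Omega'$, with small closed balls removed around the minima higher than $s$. We claim that

$$
f(w)\ge f(s)+c\|w-s\|^2\qquad(w\in\partial O). \tag{15}
$$

This is clear on the removed balls. Suppose $w$ is equidistant from $\Omega$ and $\Omega'$. Then $f(w)\ge f(s)$. Put $\Gamma=\|g(w)\|$, and suppose for contradiction that $f(w)-f(s)<\Gamma^2/(100L)$.

By the descent lemma, $\mathbb B(w,\Gamma/(50L))$ meets $\{f<f(s)\}$, so it meets both $\Omega$ and $\Omega'$. Translate this ball by $-tg(w)/L$ for $0\le t\le1/2$. The loss decreases along the trajectory of each of its points. On the final ball, the descent lemma gives $f\le f(w)-\Gamma^2/(3L)<f(s)$. This connects $\Omega$ to $\Omega'$ inside the sublevel set, a contradiction.

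Hence $f(w)-f(s)\ge\|g(w)\|^2/(100L)$. Near $s$, nondegeneracy gives (15). Elsewhere, (A2) gives $f(w)>f(s)$, and (15) follows from compactness and quadratic growth.

Let $G_1$ be the set of states with exactly one of $x_-,x$ in $O$. By (7) and (15),

$$
H(z)\ge f(s)+c|z|_s^2\qquad(z\in G_1). \tag{16}
$$

*Step 2: states that can fall either way.* Let $\varphi_\pm(z)=\mathbb P_z(\to a_\pm)$. If $x$ is near $s$, neither $Z_0$ nor $Z_1$ can lie in $A$, so $\varphi_\pm(z)=P^2\varphi_\pm(z)$. By (9) and Pinsker's inequality, $\varphi_\pm$ are $C/\sqrt{\lambda\tau}$-Lipschitz there.

Fix a point $w$ arbitrarily near $s$ on one of the two flow lines leaving $s$. By Lemma 5(a), $\varphi_-(w,w)$ tends to one on the line to $a_-$ and to zero on the other. The intermediate value theorem yields points $w_*\to s$ on the closure of these lines with $\varphi_-(w_*,w_*)=1/2$. By Lemma 5(b), $\varphi_+(w_*,w_*)\to1/2$. Also, $f(w_*)\le f(s)$.

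Let $G_0$ be the ball of radius $\lambda\tau$ around $(w_*,w_*)$. On it, $\varphi_\pm\ge1/3$ and $H\le f(s)+C\tau$. Therefore

$$
\pi(G_0)\ge\tau^Ce^{-f(s)/\tau}. \tag{17}
$$

The set $G=G_0\cup G_1$ is invariant under $z\mapsto\bar z$ and disjoint from $A$. By (16) and (17), $\pi(G)\le\tau^{-C}\pi(G_0)$.

*Step 3: splitting the transition paths.* We use a reweighting familiar from transition path sampling (Hummer, 2004). Suppose exactly one of $a,a'$ lies in $\Omega$. Each path counted by $\Pi(a,a')$ visits $G$ some number $N\ge1$ of times. Mark each visit with weight $1/N$, and reverse the part of the path preceding the mark.

The result is a triple $(z,\mathbf z',\mathbf z)$. Here $z\in G$, the path $\mathbf z'$ starts at $\bar z$, the path $\mathbf z$ starts at $z$, and both stop on reaching $A$. On such triples, define

$$
d\mathsf Q_{a,a'}=\frac1N\mathbf 1\{\mathbf z'\to a,\ \mathbf z\to a'\}\,\mathbf 1_G(z)\pi(z)\,dz\,\mathbb P_{\bar z}(d\mathbf z')\,\mathbb P_z(d\mathbf z).
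$$

Lemma 1 gives the first identity below. The symmetry $(z,\mathbf z',\mathbf z)\mapsto(\bar z,\mathbf z,\mathbf z')$ then gives the second:

$$
\Pi(a,a')=\int e^{W(\mathbf z')/\tau}d\mathsf Q_{a,a'},\qquad \Pi(a',a)=\int e^{W(\mathbf z)/\tau}d\mathsf Q_{a,a'}. \tag{18}
$$

*Step 4: evaluating the integrals.* Fix $\varepsilon\in(0,1]$ and take $\eta$ from Lemma 5(b). Call a triple *good* if $|z|_s\le\eta$ and both paths lie in $\mathcal G_\eta$.

The remaining triples contribute at most $e^{-c_\varepsilon/\tau}\pi(G_0)$ to either integral in (18). When $|z|_s>\eta$, this follows from (16), (17) and Lemma 4(d). Otherwise it follows from (12), Lemma 4(d) and Cauchy–Schwarz.

By Lemma 5(b), good triples occur only when $\{a,a'\}=\{a_-,a_+\}$. Let $M$ be their mass under $\mathsf Q_{a_-,a_+}$. For a start in $G_0$, Lemma 4(a) gives $\nu\le\tau^{-2}$ with probability $1-o(1)$. Step 2 and (12) therefore imply $M\ge\tau^C\pi(G_0)$.

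Let $\hat{\mathbb E}$ denote expectation under this measure, restricted to good triples and normalized. Let $X$ be either $|W(\mathbf z')/\tau-\kappa B(s,a_-)|$ or $|W(\mathbf z)/\tau-\kappa B(s,a_+)|$, and put $q=\lambda^{-1/4}$. Apply (13), Cauchy–Schwarz and Lemma 4(b, c). Their parameter restrictions hold because $q\lambda^2\to0$ and $2qC_\varepsilon\le\lambda^{-1/2}$. We obtain

$$
\hat{\mathbb E}e^{qX}\le\frac{Ce^{Cq\varepsilon\kappa}}M\int_G\pi(z)e^{qC_\varepsilon\|v\|^2/\tau}dz\le\tau^{-C}e^{Cq\varepsilon\kappa},
$$

with $C$ independent of $\varepsilon$. The last inequality uses (16), (17) and $q\lambda\to0$.

By Jensen's inequality and the bound $\log(1/\tau)\le6\kappa+2\log(1/\lambda)$,

$$
\log\hat{\mathbb E}e^X\le C\varepsilon\kappa+C\lambda^{1/4}\log(1/\tau)=C\varepsilon\kappa+o(1+\kappa).
$$

Also, $\hat{\mathbb E}e^{-X}\ge1/\hat{\mathbb E}e^X$. Since $\kappa=o(1/\tau)$, the triples that are not good are negligible, and

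$$
\Pi(a_\mp,a_\pm)=M\exp\bigl(\kappa B(s,a_\mp)+O(\varepsilon\kappa)+o(1+\kappa)\bigr).
$$

The mass $M$ cancels in the ratio, and letting $\varepsilon\to0$ proves (14). Taking $\varepsilon=1$ proves the statement about the other pairs. ∎

### A.6 Proof of Theorem 1

Existence and uniqueness were shown in Lemma 3. Put $h(z)=\rho(\bar z)/\pi(z)$.

Run the stationary chain backward in time, reversing each state. By Lemma 1, a path $\mathbf z=(z_0,\dots,z_n)$ of this process has density $h(z_n)e^{W(\mathbf z)/\tau}\mathsf p(\mathbf z)$. By stationarity and Lemma 4(a), the process almost surely visits $A$ after any given time. Summing over the paths stopped at $\nu$ gives, for almost every $z$,

$$
h(z)=\mathbb E_z\bigl[e^{W/\tau}h(Z_\nu)\bigr]. \tag{19}
$$

Null sets do not matter below because $h$ is continuous.

Let $h_a=\max_{A_a}h$ and $h_*=\max_ah_a$. To prove uniformity in $b$, it suffices to work along a subsequence of an arbitrary sequence $(\lambda,b)$ with $\lambda\to0$. Call $a$ *heavy* if $\tau\log(h_*/h_a)\to0$. After passing to a subsequence, at least one minimum is heavy.

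**Lemma 7.** *If $a$ is heavy, then $h/h_a\to1$ uniformly on $\{|z|_a^2\le K\tau\}$ for every $K\ge K_0$.*

*Proof.* Fix $t_0>2$, and put $n=\lceil t_0/\lambda\rceil$. By (12), Lemma 5(a) and Lemma 4(d), the paths not ending in $A_a$ contribute at most $h_*e^{-c/\tau}=o(h_a)$ to (19). Lemma 4(d) also gives $\mathbb E_z[e^{|W|/\tau}-1;\to a]=o(1)$. Hence

$$
h(z)=\mathbb E_z[h(Z_\nu);\to a]+o(h_a).
$$

For $z,z'$ in the stated set, the Markov property at time $n$ yields

$$
|h(z)-h(z')|\le h_a\bigl(\|P^n(z,\cdot)-P^n(z',\cdot)\|_{\rm TV}+o(1)\bigr).
$$

Drive the two chains with the same noise for $n-n_0$ steps. With probability $1-o(1)$, both stay in $\mathbb B(a,r)$. There, strong convexity and (5) show that $\|y_k-y_k'\|^2+\|v_k-v_k'\|^2$ contracts by a factor $1-c\lambda$ per step, by the same calculation as in the first display of the proof of Lemma 2.

Apply (9) and Pinsker's inequality to the last $n_0$ steps. The total variation distance is at most $C\sqrt K e^{-ct_0}+o(1)$, with $c,C$ independent of $t_0$. Choose $z'$ with $h(z')=h_a$, let $\lambda\to0$, and then let $t_0\to\infty$. ∎

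*Balancing the fluxes.* Define $J(a,a')$ in the same way as $\Pi(a,a')$, with $\rho$ in place of $\pi$. Then $J(a,a')\le h_a\Pi(a,a')$. If $a$ is heavy, Lemma 7 gives $J(a,a')=(1+o(1))h_a\Pi(a,a')$.

The restriction of $\rho$ to $A$ is invariant under the first-return chain. Thus the total flux $J$ out of any set of minima equals the total flux into it.

Suppose that one end $a_-$ of a pass is heavy. Apply this balance to the minima in the set $\Omega$ of Lemma 6. All pairs other than the two ends contribute $o(h_{a_-}\Pi(a_-,a_+))$, so

$$
J(a_+,a_-)=(1+o(1))\,h_{a_-}\Pi(a_-,a_+).
$$

By (14), this implies $h_{a_+}\ge e^{-C(1+\kappa)}h_{a_-}$. Hence $a_+$ is heavy too. Applying Lemma 7 at $a_+$, we obtain

$$
\log\frac{h_{a_-}}{h_{a_+}}=-\kappa\bigl(R(a_-)-R(a_+)\bigr)+o(1+\kappa). \tag{20}
$$

By induction along the tree, every minimum is heavy and (20) holds for every pair.

*Integrating the density.* By (19) and Lemma 4(d), $h\le Ch_*e^{C\lambda H/\tau}$. Together with (7), this gives, for every fixed $E>0$,

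$$
\rho(H\ge E)\le h_*e^{-(E-o(1))/\tau}. \tag{21}
$$

Fix $a\in\mathcal M$ and a small $\eta$. For $|z|_a\le\eta$, we combine (19) with (12) and Lemmas 4(d) and 5(a) to get

$$
h(z)\le Ch_ae^{C\lambda|z|_a^2/\tau}.
$$

The other states with $x\in\mathbb B(a,r)$ have $H\ge f(a)+c\eta^2$, so they are negligible by (21).

Substitute $x=a+\sqrt\tau X$ and $v=\sqrt{\lambda\tau}\,Y$. Then

$$
\frac{H-f(a)}\tau\to\frac12\langle X,\nabla^2f(a)X\rangle+\frac{1+\beta}{4(1-\beta)}\|Y\|^2 .
$$

Since $H\ge f(a)+c|z|_a^2$ here, Lemma 7 and dominated convergence give

$$
p_{\lambda,b}(a)=(1+o(1))\,C_{\beta,d}\,(\lambda\tau^2)^{d/2}\,h_a\,e^{-f(a)/\tau}\det\nabla^2f(a)^{-1/2}, \tag{22}
$$

with $C_{\beta,d}$ independent of $a$. Equations (20) and (22) prove (3).

Finally, if $x$ lies outside the balls around $\mathcal M^\star$, then (7) gives $H\ge\min f+c$. Comparing (21) with (22) at a global minimizer bounds the mass of these states by $e^{-c/(2\tau)}$. ∎

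### A.7 Proofs of Corollaries 1–3

At a phase boundary, $v$ is multiplied by $\lambda_{m+1}/\lambda_m$, so $V$ grows by at most a constant factor. By (8), phase $m$ replaces $\mathbb EV$ by at most $e^{-c\lambda_mT_m}\mathbb EV+C$. Since $\lambda_mT_m\to\infty$, the expectation of $V$ at the start of each phase is bounded in $m$.

Take $C_0=2C_1$. Then (10) gives

$$
|p_m(a)-p_{\lambda_m,b_m}(a)|\le C\exp(-e^{C_1/\tau_m}). \tag{23}
$$

If $\lambda_mb_m\to\ell<\infty$, then $\lambda_m^2=2\tau_m\lambda_mb_m/\sigma^2\to0$. The error in (3) therefore vanishes, and $p_m\to\mu_\ell$ on $\mathcal M^\star$. This proves Corollary 1, where $\ell=0$, and the first part of Corollary 2.

Now choose $\lambda_{\max}$ so small that the $o(1)$ in (3) is less, in absolute value, than $(R(a)-R(a'))/(6\sigma^2)$ for all $a\in\mathcal M^\star\setminus\mathcal M^{\star\star}$ and $a'\in\mathcal M^{\star\star}$. Each such $a$ then has $p_{\lambda,b}(a)\le Ce^{-c\lambda b}$.

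The mass outside the balls around $\mathcal M^\star$ and the error (23) satisfy the same bound, because $1/\tau\ge c\lambda b$. This proves the rest of Corollary 2. It also proves Corollary 3, since there $\tau_m\to0$ forces $\lambda_mb_m\to\infty$. ∎

### A.8 Proof of Proposition 1

Root the tree at $a$. For each pass, consider the flow line to its end farther from the root. Choose a small ball around a point of this line such that the closure of the ball meets no critical level and no other line of the tree. Take these balls to be disjoint.

In each ball, choose a $C^3$ bump function $\chi$ that equals $\chi_0(f)$ in a neighborhood of the line, where $\chi_0$ is smooth and not identically zero. Add $\epsilon^{3/2}\chi\sin(f/\epsilon)$ to the loss.

This perturbation has $C^1$ norm $O(\sqrt\epsilon)$. For small $\epsilon$, it creates no critical points and leaves the sublevel sets at critical levels unchanged. Along each chosen line, it multiplies the gradient by $1+\phi_\epsilon'(f)>0$, where $\phi_\epsilon(u)=\epsilon^{3/2}\chi_0(u)\sin(u/\epsilon)$. The lines are therefore unchanged as curves, and (A1), (A2) and the tree are preserved.

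Along a flow line,

$$
\|\nabla^2f\,\nabla f\|\ge\Bigl|\frac d{dt}\|\nabla f\|\Bigr|.
$$

Since $\int(\phi_\epsilon'')^2\asymp1/\epsilon$, the value of $B$ on each chosen line tends to infinity as $\epsilon\to0$. Its value on the other lines of the tree does not change. For small $\epsilon$, the function $R$ thus increases strictly along every edge directed away from $a$, so $\mathcal M^{\star\star}=\{a\}$. ∎
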